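# Pieces or Boundaries: Tight Bounds for Data-driven Hyper-parameter Tuning via Output-sensitive Block Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for tuning $p$ hyperparameters of a model with $d$ parameters are stated in terms of the number of boundaries $M$, the number of pieces $T$, and the degree $\Delta$ of a piecewise polynomial objective. The best known bound charges for both pieces and boundaries, and each charge comes with a lower bound. We ask whether an objective with few pieces can be hard to tune because of its boundaries, and show that it cannot. For all $p,d,M,T$ and $\Delta\ge2$, the worst-case pseudo-dimension is
$$\Theta\big(p\min\{\log T,\ d\log(1+M/d)\}+pd\log\Delta\big).$$
This holds for training and validation losses, without continuity or genericity assumptions. The main ingredient is an output-sensitive form of block elimination. If a family of real polynomials has $Z$ zero patterns, then $d$ variables can be eliminated using $Z\cdot\Delta^{O(d)}$ polynomials of degree $\Delta^{O(d)}$, however large the family is. The classical bound for $s$ polynomials is $s^{d+1}\Delta^{O(d)}$. The linear dependence on $Z$ is optimal, and it fails for two quantifier blocks.

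## 1 Introduction

Hyperparameters are often chosen on past tasks and then reused on new ones. Data-driven algorithm design (Gupta and Roughgarden 2017; Balcan 2020) asks how many past tasks make this choice reliable. For a task $x$ and hyperparameters $\alpha\in\mathbb R^p$, a model $\theta\in\mathbb R^d$ is fitted by minimizing a training objective $f$ and is scored by a validation objective $g$. The number of tasks needed is controlled by the pseudo-dimension of the resulting loss class.

Balcan, Nguyen, and Sharma (2025) studied piecewise polynomial objectives for $p=1$, and Le, Nguyen, and Nguyen (2026) treated general $p$. In this model, the signs of $M$ boundary polynomials select one of $T$ polynomial pieces, and all degrees are at most $\Delta$. The sharpest general guarantee we know of is due to Nguyen and Nguyen (2026). For $f\equiv g$, they prove the bound
$$O\big(p\log T+pd\log(M+d)+pd\log\Delta\big).\tag{1}$$
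They also prove lower bounds $\Omega(p\log T)$ and $\Omega(pd\log(1+M/d))$, which suggests that every term of (1) is needed.

However, the instances behind the second lower bound have so many pieces that $p\log T$ already accounts for it. They do not separate the two parameters. This leaves a natural question: *once the number of pieces is known, do the boundaries cost anything?*

The question is not settled by discarding redundant boundaries. That can leave $M$ of order $T$, and then (1) contains the term $pd\log T$. Nor is it settled by treating one piece at a time. A single piece may touch every boundary and have many connected components, and a discontinuous objective can detect whether any of them is present at a given $\alpha$.

**Contributions.** We show that the answer is no, and that pieces and boundaries enter through a minimum.

- We prove an output-sensitive block elimination theorem (Theorem 4.1). The size of its projection is linear in the number of zero patterns and independent of the number of polynomials.
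- We derive a pseudo-dimension bound for first-order definable losses in which the number of atomic polynomials does not appear (Theorem 4.3).
- We determine the worst-case pseudo-dimension of training-loss tuning up to an absolute constant, in all five parameters simultaneously (Theorems 5.1 and 5.2).
- We obtain the same order for validation-loss tuning (Theorem 6.1), and apply it to localized losses and cost-sensitive SVMs (Section 7).

**Technical difference and overview.** Classical elimination perturbs the polynomials into general position and examines every subfamily of at most $d+1$ of them. The perturbation can create many new sign vectors, so it loses the information that there were few.

We leave the arrangement in place. Each zero pattern defines a real variety, which we call a *flat*, and we attach one discriminant to each flat. Where the coefficients of these discriminants keep their signs, the homology of every flat is unchanged. The Mayer–Vietoris sequence passes this property to unions of flats. A connected sign cell then contributes a direct summand to a relative homology group, so its contribution is unchanged as well. Finally, a nonempty open part of a real variety carries a nonzero cycle modulo 2, so no cell can appear or disappear. We never count the cells or examine how different flats meet.

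**Notations.** Logarithms are base 2, and $\mathbb I(\cdot)$ is the indicator. We take $p,d\ge1$, and every degree bound $\Delta$ is at least 2. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless indicated by a subscript. Homology has coefficients in $\mathbb Z/2$.

### 1.1 Related Works

**Guarantees for data-driven algorithm design.** Balcan et al. (2021) treat losses whose dependence on $\alpha$ has an explicit piecewise form. Bartlett, Indyk, and Wagner (2022), following Goldberg and Jerrum (1995), treat losses computed by arithmetic programs. For losses defined by an inner optimization, Le, Nguyen, and Nguyen (2026) use quantifier elimination. Nguyen and Nguyen (2026) sharpen this by counting the connected cells of a projection. We keep their counting strategy and replace the projection.

**Elimination and the topology of fibers.** Block elimination is developed by Basu, Pollack, and Roy (2006, Chapter 14). Basu and Vorobjov (2007) bound the number of homotopy types of the fibers of a semi-algebraic map, and Basu (2015) bounds the complexity of direct images of constructible sheaves. In these results, the number of polynomials is raised to a power that grows with the dimension. The closest output-sensitive precedent we know is the sign determination method of Ben-Or, Kozen, and Reif (1986), which concerns signs on a finite set.

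Several of our tools are classical. The deformation of a single variety follows Canny (1990) and Basu, Pollack, and Roy (2006). Computing with the poset of flats is standard for subspace arrangements (Goresky and MacPherson 1988). The cycles modulo 2 come from Borel and Haefliger (1961) and Sullivan (1971).

## 2 Preliminaries

### 2.1 Backgrounds on Learning Theory

**Definition 2.1** (Pseudo-dimension; Pollard 1984). A class $\mathcal L=\{\ell_\alpha:\mathcal X\to\mathbb R\mid\alpha\in\mathcal A\}$ *shatters* $x_1,\dots,x_N$ if, for some thresholds $\tau_1,\dots,\tau_N$, the vector $(\mathbb I(\ell_\alpha(x_i)\ge\tau_i))_{i\le N}$ takes all $2^N$ values as $\alpha$ varies. The largest such $N$ is $\operatorname{Pdim}(\mathcal L)$.

For losses in $[-H,H]$, a sample of size $O(H^2\epsilon^{-2}(\operatorname{Pdim}(\mathcal L)+\log(1/\delta)))$ makes empirical risk minimization $\epsilon$-optimal with probability $1-\delta$.

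### 2.2 Backgrounds on Real-Algebraic Geometry

**Definition 2.2** (Zero patterns and cells). Let $\mathcal P=\{P_1,\dots,P_s\}$ be real polynomials and $X$ a semi-algebraic set. A point $w$ has *sign vector* $(\operatorname{sign}P_i(w))_{i\le s}$ and *zero pattern* $I(w)=\{i:P_i(w)=0\}$. A *cell of $\mathcal P$ in $X$* is a connected component of the set of points of $X$ with a given sign vector.

There are at most as many zero patterns as sign vectors, and at most as many sign vectors as cells.

**Definition 2.3** (Cell projection). Let $\mathcal P\subset\mathbb R[z,y]$, and let $A,Y$ be semi-algebraic. A finite family $\mathcal Q\subset\mathbb R[z]$ is a *cell projection of $\mathcal P$ over $A\times Y$* if the following holds. For every connected semi-algebraic $B\subseteq A$ on which the sign vector of $\mathcal Q$ is constant, every cell of $\mathcal P$ in $B\times Y$ projects onto $B$.

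The property persists when $\mathcal Q$ is enlarged or $A$ is shrunk. It has the following immediate consequence.

> **(∗)** If $E$ is a union of cells of $\mathcal P$ in $A\times Y$, then the image of $E$ in $A$ is a union of cells of $\mathcal Q$ in $A$.

In particular, the set of sign vectors of $\mathcal P(z,\cdot)$ on $Y$ is constant on each cell of $\mathcal Q$ in $A$. Thus a cell projection is a sign-invariant projection in the sense of Nguyen and Nguyen (2026). We use four standard results.

**Lemma 2.4** (Basu, Pollack, and Roy 2005). There is an absolute constant $c$ such that $s$ polynomials of degree at most $D\ge1$ have at most $(cD(1+s/n))^n$ cells in $\mathbb R^n$.

**Lemma 2.5** (Bochnak, Coste, and Roy 1998, Chapters 2 and 9; Durfee 1983).

1. A semi-algebraic set has finitely many connected components. Each is semi-algebraic, and any two of its points are joined in it by a continuous semi-algebraic path.
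2. A compact semi-algebraic set can be triangulated so that finitely many given closed semi-algebraic subsets are subcomplexes.
3. Let $\phi\ge0$ be a continuous semi-algebraic function on a compact semi-algebraic set. Then $\{\phi=0\}\hookrightarrow\{\phi\le\eta\}$ is a homotopy equivalence for all small $\eta>0$.

**Lemma 2.6** (Gelfand, Kapranov, and Zelevinsky 1994, Chapter 13). For forms of degree $D\ge2$ in $m+1$ variables, the discriminant is an integer polynomial of degree $(m+1)(D-1)^m$ in the coefficients. It vanishes exactly when the partial derivatives of the form have a common nonzero complex root.

**Lemma 2.7** (Sullivan 1971; Bochnak, Coste, and Roy 1998, Section 11.2). If $V$ is a real algebraic set and $y\in V$, then the local Euler characteristic $\chi(V,V\setminus\{y\})$ is odd.

## 3 Problem Settings

We use the setting of Nguyen and Nguyen (2026). The hyperparameter domain $\mathcal A\subset\mathbb R^p$ and the parameter domain $\Theta\subset\mathbb R^d$ are compact boxes. Each instance $x\in\mathcal X$ has objectives $f_x,g_x:\mathcal A\times\Theta\to[-H,H]$. We assume that $\mathcal S(x,\alpha)=\arg\min_{\theta\in\Theta}f_x(\alpha,\theta)$ is nonempty. The training and validation losses are
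$$\ell_\alpha(x)=\min_{\theta\in\Theta}f_x(\alpha,\theta),\qquad \ell^{\rm val}_\alpha(x)=\inf_{\theta\in\mathcal S(x,\alpha)}g_x(\alpha,\theta),$$
and their classes are $\mathcal L$ and $\mathcal L_{\rm val}$.

**Definition 3.1** (Piecewise polynomial function). A function on $\mathcal A\times\Theta$ has *complexity $(M,T,\Delta)$* if there is a family $\mathbb H$ of at most $M$ boundary polynomials such that:

1. $\mathbb H$ has at most $T$ sign vectors on $\mathcal A\times\Theta$;
2. where $\mathbb H$ has sign vector $\sigma$, the function equals a polynomial $F_\sigma$;
3. all these polynomials have degree at most $\Delta$.

The polynomials may depend arbitrarily on the instance, and the function need not be continuous. Our bounds are expressed through
$$\kappa(M,T)=\min\{\log T,\ d\log(1+M/d)\}.$$

## 4 A General Learning-theoretic Complexity Framework via Output-sensitive Block Elimination

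We begin with the main geometric result.

**Theorem 4.1** (Output-sensitive block elimination). *Let $A\subseteq\mathbb R^p$ be semi-algebraic, and let $Y$ be $\mathbb R^d$ or a compact box in $\mathbb R^d$. Let $\mathcal P\subset\mathbb R[z,y]$ be a finite family of degree at most $\Delta$ with at most $Z$ zero patterns on $A\times Y$. Then $\mathcal P$ has a cell projection $\mathcal Q$ over $A\times Y$ with*
$$|\mathcal Q|\le Z\cdot\Delta^{O(d)},\qquad \max_{Q\in\mathcal Q}\deg Q\le\Delta^{O(d)}.$$

*Proof sketch.* Replace $Y$ by a torus or a sphere in $\mathbb R^m$, where $m\le2d$. For each zero pattern $I$, let $G_I$ be a sum of squares defining the corresponding flat. Take the discriminant, with respect to $y$, of
$$u\,G_I(z,y)+y_1^{2\Delta}+\dots+y_m^{2\Delta}-(m+1).$$
The family $\mathcal Q$ consists of the coefficients of these discriminants as polynomials in $u$. Along a path on which $\mathcal Q$ keeps its signs, a thin neighborhood of each flat is a trivial fiber bundle. The homological argument of Section 1 then shows that a cell present at one end of the path is present at the other. The full proof is in Appendix A.1. ∎

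**Remark** (Cells can outnumber sign vectors). The number of cells is not linear in $Z$, even for quadrics in $\mathbb R^3$. For $k\ge2$, take the $k^k$ axis-parallel lines of the grid $\{1,\dots,k\}^k$. A generic linear map to $\mathbb R^3$ is injective on the affine span of any two of them, so it creates no new intersections. The squared distances to the image lines have $2k^k+1$ sign vectors but more than $(k+1)k^k$ cells.

The theorem also applies to families with many zero patterns. Multiplying the polynomials together in $d$ groups leaves at most $2^d$ zero patterns, and this leads to the following bound (Appendix A.2).

**Corollary 4.2.** *Let $Y$ be as in Theorem 4.1. Any $s$ polynomials of degree at most $\Delta$ have a cell projection over $\mathbb R^p\times Y$ whose size and degree are at most $(\Delta(1+s/d))^{O(d)}$.*

Using Theorem 4.1 for the innermost quantifier block and Corollary 4.2 for the others gives a general guarantee (Appendix A.3).

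**Theorem 4.3** (Pseudo-dimension via zero patterns). *Let $\mathcal F=\{\ell_\alpha\mid\alpha\in\mathcal A\}$ be a real-valued function class. Suppose that, for every instance $x$ and threshold $\tau$, the label $\mathbb I(\ell_\alpha(x)\ge\tau)$ is a Boolean function of $L$ polynomial first-order formulas in $\alpha$. Suppose that each formula*

1. *is prenex, with $K$ quantifier blocks of dimensions $d_1,\dots,d_K$, outermost first; and*
2. *has atomic polynomials of degree at most $\Delta$, with at most $Z$ zero patterns on $\mathcal A\times\mathbb R^{d_1+\dots+d_K}$.*

*Then*
$$\operatorname{Pdim}(\mathcal F)=O_K\big(p\log L+p\,d_1\cdots d_{K-1}(\log Z+d_K\log\Delta)\big).$$

For formulas with $M$ atomic polynomials, Theorem 4.2 of Nguyen and Nguyen (2026) has the term $p\prod_{k\le K}(d_k+1)\log(2M)$. Our corresponding term involves neither $M$ nor $d_K$.

## 5 Tuning via Training Objective

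### 5.1 Upper Bound

**Theorem 5.1** (Pseudo-dimension). *If every $f_x$ has complexity $(M,T,\Delta)$, then*
$$\operatorname{Pdim}(\mathcal L)=O\big(p\,\kappa(M,T)+pd\log\Delta\big).$$

*Proof sketch.* Fix a threshold $\tau$. For each piece $\sigma$, the family $\mathbb H\cup\{F_\sigma-\tau\}$ has at most $2T$ zero patterns. Theorem 4.1 therefore gives $T^2\Delta^{O(d)}$ polynomials in $\alpha$ whose cells determine the label. This yields the bound with $\log T$.

For the other branch of the minimum, we first use Corollary 4.2 to partition $\mathcal A$ into cells over which the same pieces are present. Only $(\Delta(1+M/d))^{O(d)}$ pieces are present over each cell, and we apply the first argument there. See Appendix B.1. ∎

**Remark** (Comparison to prior works). Theorem 5.1 shows that either of the first two terms of (1) can be deleted. For example, if $\Delta=2$ and $M=T\ge2^d$, then (1) is of order $pd\log T$, while our bound is of order $p\log T$.

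### 5.2 Lower Bound

The upper bound is attained for every choice of the parameters, already by continuous objectives.

**Theorem 5.2.** *For all integers $p,d,T\ge1$, $M\ge0$ and $\Delta\ge2$, there are boxes $\mathcal A,\Theta$ and continuous objectives $f_x$ of complexity $(M,T,\Delta)$ such that*
$$\operatorname{Pdim}(\mathcal L)\ge\tfrac16\,p\,\big(\kappa(M,T)+d\log\Delta\big).$$

The construction uses bit extraction (Bartlett et al. 2019). It adapts those of Le, Nguyen, and Nguyen (2026, Theorem 5.2) and Nguyen and Nguyen (2026, Lemma 5.3) so as to respect all three budgets at once. It also shows where the results of Section 4 cannot be improved.

**Proposition 5.3** (Tightness of the framework).

1. *Let $Z\ge2$ and $A=\mathbb R$. There is a family as in Theorem 4.1 for which the degrees in any sign-invariant projection sum to at least $(Z-1)\Delta^{d/3}$.*
2. *Let $Z\ge4^{d+1}$. There is a class as in Theorem 4.3, with $L=1$, $K=2$, $(d_1,d_2)=(d,1)$ and affine atomic polynomials, whose pseudo-dimension is $\Omega(pd\log Z)$.*

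The second part rules out a two-block projection of size $Z^{O(1)}\Delta^{O(d_1d_2)}$ and degree $\Delta^{O(d_1d_2)}$. Both results are proved in Appendix B.2.

## 6 Tuning via Validation Objective

The usual encoding of the validation loss has two nested blocks, one for a candidate model and one for its competitors. Proposition 5.3 shows that a general two-block bound must lose a factor $d$ in front of $\log T$. We instead use the optimal-value reformulation from bi-level programming (see Dempe 2002), in which the outer block is a single scalar.

**Theorem 6.1.** *Suppose that every $f_x$ has complexity $(M_f,T_f,\Delta)$ and every $g_x$ has complexity $(M_g,T_g,\Delta)$. Then*
$$\operatorname{Pdim}(\mathcal L_{\rm val})=O\big(p\,\kappa(M_f+M_g,\,T_fT_g)+pd\log\Delta\big).$$
*When both objectives range over complexity $(M,T,\Delta)$, the worst-case pseudo-dimension is $\Theta(p\,\kappa(M,T)+pd\log\Delta)$.*

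The proof is in Appendix C. The previous bound (Nguyen and Nguyen 2026, Theorem 6.1) is
$$O\big(p\log(T_fT_g)+pd^2\log(2+(M_f+M_g+T_f+d)\Delta)\big).$$
Theorem 6.1 reduces its entire second term to $pd\log\Delta$.

## 7 Applications

Many robust objectives let each data point act only in a small region of parameter space. They have many boundaries but few pieces.

**Corollary 7.1** (Localized losses). *Let $f_x=P_0+\sum_{i=1}^nP_i\cdot\mathbb I(h_i\le0)$, where $P_i$, $h_i$ and $g_x$ are polynomials of degree at most $\Delta$ in $(\alpha,\theta)$. Suppose that each region $\{h_i\le0\}\subseteq\mathcal A\times\Theta$ meets at most $r$ of the others. Then*
$$\operatorname{Pdim}(\mathcal L_{\rm val})=O\big(p(\log n+r+d\log\Delta)\big).$$

*Proof.* A sign vector that is not all positive is determined by one index $i$ with $h_i\le0$, the sign of $h_i$, and the signs of its at most $r$ neighbors. Hence $T_f\le1+2n3^r$ and $T_g=1$. Apply Theorem 6.1. ∎

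An example is the truncated location estimator $f_x=\sum_i\min\{\|\theta-a_i\|^2,\alpha\}$ with a quadratic validation loss, when each $a_i$ has at most $r$ other data points within distance $2\sqrt{\alpha_{\max}}$. We obtain $O(\log n+r+d)$, where the previous theorem gives $O(d^2(r+\log(n+d)))$.

The other branch of the minimum applies to the cost-sensitive SVM with $p$ group costs, $n$ training examples and $n'$ validation examples. Here $M_f=n$, $M_g=n'$ and $\Delta=2$, so the pseudo-dimension is $O(pd\log(2+(n+n')/d))$. Nguyen and Nguyen (2026) give $O(p(n+n')+pd^2(n+\log(d+n'+2)))$.

## 8 Conclusion and Future Work

The statistical cost of tuning a piecewise polynomial objective is governed by its degree and by the cheaper of two descriptions, its pieces or its boundaries. The geometric reason is that one block of variables can be eliminated flat by flat.

Two questions remain. Our upper bounds cover piecewise affine objectives by taking $\Delta=2$, but we do not claim that they are tight in that case. Also, Theorem 4.1 bounds the size of a projection and not a running time. It would be interesting to know whether the sign vectors of $s$ polynomials in $n$ variables can be listed in time polynomial in $s$, $\Delta^n$ and the length of the list.

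## A Omitted Proofs for Section 4

### A.1 Proof of Theorem 4.1

In Steps 1–5, $Y\subseteq[-1,1]^m$ is the common zero set in $\mathbb R^m$ of polynomials $\omega_j(y)$ of degree at most $\Delta$. Step 6 reduces the theorem to this case.

**Step 1: Constructing the projection.** Let $\mathcal Z$ be the set of zero patterns of $\mathcal P$ on $A\times Y$. For $I\in\mathcal Z$, put
$$G_I=\sum_{i\in I}P_i^2+\sum_j\omega_j^2,\qquad F_I(z,u,y)=u\,G_I(z,y)+\sum_{j=1}^my_j^{2\Delta}-(m+1).$$
Homogenize $F_I$ in $y$ to degree $2\Delta$ with a new variable $y_0$, and let $R_I(z,u)$ be the discriminant of this form. Write $\nu=(m+1)(2\Delta-1)^m$. By Lemma 2.6,
$$R_I(z,u)=\sum_{k=0}^{\nu}c_{I,k}(z)\,u^k,\qquad \deg c_{I,k}\le2\Delta\nu.$$
At $u=0$ the form is $\sum_jy_j^{2\Delta}-(m+1)y_0^{2\Delta}$, which is nonsingular. Hence $c_{I,0}$ is a nonzero constant. Define
$$\mathcal Q=\{c_{I,k}: I\in\mathcal Z,\ 1\le k\le\nu\}.$$
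This family has at most $Z\nu$ members.

Let $B\subseteq A$ be connected and semi-algebraic, with $\mathcal Q$ of constant sign on $B$. Let $C$ be a cell of $\mathcal P$ in $B\times Y$. Choose $z_0$ in the projection of $C$, and any $z_1\in B$. We must show that $C$ has a point over $z_1$.

Fix a continuous semi-algebraic path $\gamma:[0,1]\to B$ from $z_0$ to $z_1$. For $X\subseteq[0,1]\times\mathbb R^m$ and $e\in\{0,1\}$, write $X_e=X\cap(\{e\}\times\mathbb R^m)$. Call a compact semi-algebraic $X$ *steady* if both inclusions $X_e\hookrightarrow X$ induce isomorphisms in homology. The empty set is steady.

Compact semi-algebraic sets can be triangulated simultaneously, so the Mayer–Vietoris sequence applies to them. Comparing the sequences of $(X'_e,X''_e)$ and $(X',X'')$ by the five lemma gives the following rule.

> **(MV)** If $X'\cap X''$ is steady, then $X'\cup X''$ is steady if and only if both $X'$ and $X''$ are steady.

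The "only if" direction uses that a direct sum of two linear maps is an isomorphism only if both maps are.

**Step 2: Every flat is steady.** Fix $I\in\mathcal Z$. The flat over $\gamma$ is
$$V^I=\{(t,y)\in[0,1]\times Y:\ P_i(\gamma(t),y)=0\text{ for all }i\in I\}.$$
For $u\ge1$, consider the compact set
$$X^u=\{(t,y)\in[0,1]\times\mathbb R^m:\ F_I(\gamma(t),u,y)\le0\}.$$

Each function $c_{I,k}\circ\gamma$ vanishes either everywhere or nowhere. The nonvanishing one of largest index is bounded away from zero, and the others are bounded. Thus, for all large $u$, the path $\gamma$ lies in the open set $\Omega_u=\{z\in\mathbb R^p:R_I(z,u)\ne0\}$.

For $z\in\Omega_u$, the gradient $\nabla_yF_I$ does not vanish on $\{F_I=0\}$. Otherwise, by Euler's identity, all partial derivatives of the homogenized form would vanish at a point $(1,y)$. Hence $\{(z,y)\in\Omega_u\times\mathbb R^m:F_I\le0\}$ is a manifold with boundary. Its projection to $\Omega_u$ is proper, and is a submersion on both the interior and the boundary. By Ehresmann's fibration theorem, the projection is locally trivial. Its pullback along $\gamma$ is $X^u$, which is therefore a trivial bundle over $[0,1]$. So $X^u$ is steady for all large $u$.

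On $X^1$, define
$$\phi(t,y)=\frac{G_I(\gamma(t),y)}{m+1-\sum_jy_j^{2\Delta}}.$$
The denominator is at least $G_I$. Where $G_I=0$ we have $y\in Y$, and the denominator is at least 1. Thus the denominator is positive, and $\phi$ is continuous and semi-algebraic. Moreover $\{\phi=0\}=V^I$ and $\{\phi\le1/u\}=X^u$.

Apply Lemma 2.5(3) to $\phi$ on $X^1$, $X^1_0$ and $X^1_1$. For large $u$, the inclusions $V^I\hookrightarrow X^u$ and $V^I_e\hookrightarrow X^u_e$ are homotopy equivalences. Hence $V^I$ is steady.

**Step 3: Unions of flats are steady.** Call $\mathcal U\subseteq\mathcal Z$ *upward closed* if it contains every $J\in\mathcal Z$ that includes one of its members. Every point over $\gamma$ has its zero pattern in $\mathcal Z$. So for upward closed $\mathcal U$,
$$V^{\mathcal U}:=\bigcup_{I\in\mathcal U}V^I=\{(t,y)\in[0,1]\times Y:\ I(\gamma(t),y)\in\mathcal U\}.$$

We show by induction on $|\mathcal U|$ that $V^{\mathcal U}$ is steady. The case $\mathcal U=\emptyset$ is clear. Otherwise, choose an inclusion-minimal $I\in\mathcal U$, and set
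$$\mathcal U'=\mathcal U\setminus\{I\},\qquad \mathcal U_I=\{J\in\mathcal Z:J\supsetneq I\}\subseteq\mathcal U'.$$
Both sets are upward closed, and
$$V^{\mathcal U'}\cup V^I=V^{\mathcal U},\qquad V^{\mathcal U'}\cap V^I=V^{\mathcal U_I}.$$
The claim follows from Step 2, the induction hypothesis and (MV).

**Step 4: Isolating the cell.** Let $I$ be the zero pattern of $C$, and put $V=V^I$ and $W=V^{\mathcal U_I}$. Then $V\setminus W$ consists of the points over $\gamma$ whose zero pattern is exactly $I$.

On the subset of $B\times Y$ with zero pattern $I$, the sign vector is locally constant. By Lemma 2.5(1), $C$ is therefore both open and closed in this subset. Hence
$$D=\{(t,y):(\gamma(t),y)\in C\}$$
is open and closed in $V\setminus W$, which is itself open in $V$.

It follows that $V'=W\cup D$ and $V''=V\setminus D$ are compact. Their union $V$ and their intersection $W$ are steady, so $V'$ is steady by (MV). The long exact sequences of the pairs and the five lemma now give
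$$H_*(V'_0,W_0)\cong H_*(V',W)\cong H_*(V'_1,W_1).\tag{2}$$
If $C$ had no point over $z_1$, then $V'_1=W_1$ and these groups would vanish. It remains to show that $H_*(V'_0,W_0)\ne0$.

**Step 5: A nonempty fiber carries a cycle.** The set $V_0$ is a compact real algebraic set, and $D_0=V'_0\setminus W_0$ is nonempty and open in it. Triangulate $V_0$ with $V'_0$ and $W_0$ as subcomplexes. The relative chain complex of $(V'_0,W_0)$ has as a basis the simplices whose interiors lie in $D_0$. Let $n$ be their largest dimension, and let $\xi\ne0$ be the sum of those of dimension $n$.

We claim that $\xi$ is a relative cycle. This is clear if $n=0$. Otherwise, take a basis simplex $\rho$ of dimension $n-1$. Since $D_0$ is open in $V_0$, every simplex of $V_0$ having $\rho$ as a face has its interior in $D_0$, and so has dimension at most $n$. Let $r$ be the number of these simplices of dimension $n$. At an interior point $y$ of $\rho$,
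$$\chi(V_0,V_0\setminus\{y\})=\sum_{\rho'\supseteq\rho}(-1)^{\dim\rho'}=(-1)^{n-1}(1-r).$$
By Lemma 2.7 this number is odd, so $r$ is even. Thus $\rho$ has coefficient zero in $\partial\xi$, which proves the claim.

There are no nonzero relative chains of dimension $n+1$, so $\xi$ represents a nonzero class. By (2), $C$ has a point over $z_1$. Hence $\mathcal Q$ is a cell projection.

**Step 6: Boxes and Euclidean space.** We replace $(Y,\mathcal P)$ by a pair $(\tilde Y,\tilde{\mathcal P})$ of the kind just treated, together with a continuous map $\pi$ onto $Y$.

- If $Y$ is a box, rescale it to $[-1,1]^d$. Let $\tilde Y=\{(y,y'):y_j^2+y_j'^2=1\text{ for all }j\}\subset\mathbb R^{2d}$. Take $\pi(y,y')=y$ and $\tilde{\mathcal P}=\mathcal P$.
- If $Y=\mathbb R^d$, let $\tilde Y$ be the unit sphere in $\mathbb R^{d+1}$, with coordinates $(w_0,w)$. Take $\pi(w_0,w)=w/w_0$ on $\{w_0>0\}$. Let $\tilde{\mathcal P}$ consist of $w_0$ and the polynomials $w_0^{\Delta+1}P_i(z,w/w_0)$. They have degree at most $2\Delta+1$. They all vanish on $\{w_0=0\}$, so they have at most $Z+1$ zero patterns.

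In both cases, Steps 1–5 give a cell projection $\mathcal Q$ of $\tilde{\mathcal P}$ with the required size and degree.

Let $B$ be as in Definition 2.3, and let $C$ be a cell of $\mathcal P$ in $B\times Y$. Lift a point of $C$ through $\pi$, and let $\tilde C$ be the cell of $\tilde{\mathcal P}$ in $B\times\tilde Y$ containing the lift. The map $\mathrm{id}\times\pi$ is defined on all of $\tilde C$. The image of $\tilde C$ is connected and has a constant sign vector, so it lies in $C$. Since $\tilde C$ projects onto $B$, so does $C$. ∎

### A.2 Proof of Corollary 4.2

By Step 6 above, it suffices to treat a compact $Y$ that is a box or the sphere $S^d$. The bound of Theorem 4.1 has been proved for both. We use the standard thickening of sign conditions at two scales (see Basu, Pollack, and Roy 2005).

**Step 1: Grouping.** Split $\mathcal P$ into $d$ groups, each of size at most $\lceil s/d\rceil$. With new free variables $\delta$ and $\epsilon$, define
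$$\Pi_j=\prod_{P\text{ in group }j}(P^2-\delta^2)(P^2-\epsilon^2),\qquad j=1,\dots,d.$$
These polynomials have degree at most $4\Delta\lceil s/d\rceil$ and at most $2^d$ zero patterns. They therefore have a cell projection $\mathcal R\subset\mathbb R[z,\delta,\epsilon]$ over $\mathbb R^{p+2}\times Y$, of size and degree $(\Delta(1+s/d))^{O(d)}$.

Expand each $R\in\mathcal R$ as $\sum_{a,b}c_{a,b}(z)\epsilon^a\delta^b$, and let $\mathcal Q$ collect all the coefficients. Its size and degree satisfy a bound of the same form.

**Step 2: Fixing the scales.** Let $B$ be as in Definition 2.3. Let $C$ be a cell of $\mathcal P$ in $B\times Y$, with sign vector $\sigma$. Take $(z_0,y_0)\in C$ and $z_1\in B$. Let $\Gamma\subseteq B$ be the image of a semi-algebraic path from $z_0$ to $z_1$.

Consider $R\in\mathcal R$. If all its coefficients vanish on $\Gamma$, then so does $R$. Otherwise, let $(a,b)$ be lexicographically least with $c_{a,b}\ne0$ on $\Gamma$. By compactness, $\sum_{b'}c_{a,b'}\delta^{b'}$ has the sign of $c_{a,b}$ throughout $\Gamma$ for all small $\delta>0$. For any such $\delta$, the same holds for $R$ for all small $\epsilon>0$.

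Fix one $\delta$ that works for every $R$ and is smaller than every nonzero $|P_i(z_0,y_0)|$. For all small $\epsilon\in(0,\delta)$, the family $\mathcal R$ has constant signs on $\Gamma\times\{(\delta,\epsilon)\}$.

**Step 3: Passing to the limit.** Let $C_\epsilon$ be the connected component of $(z_0,y_0)$ in
$$\{(z,y)\in\Gamma\times Y:\ |P_i|<\epsilon\text{ if }\sigma_i=0,\quad \sigma_iP_i>\delta\text{ if }\sigma_i\ne0\}.$$
With $\delta$ and $\epsilon$ fixed, consider the cell of $\{\Pi_j\}$ in $\Gamma\times Y$ through $(z_0,y_0)$. No $P_i$ takes a value $\pm\delta$ or $\pm\epsilon$ on this cell, so it lies in $C_\epsilon$. By Step 2 it projects onto $\Gamma$. Hence $C_\epsilon$ meets $\{z_1\}\times Y$.

The closures of the sets $C_\epsilon$ are compact and connected, and they decrease as $\epsilon\downarrow0$. Their intersection is therefore connected, contains $(z_0,y_0)$, and meets $\{z_1\}\times Y$. All its points have sign vector $\sigma$, so it lies in $C$. ∎

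### A.3 Proof of Theorem 4.3

We use a two-stage version of the counting argument of Nguyen and Nguyen (2026).

**Lemma A.1.** *Let $\Lambda\ge2$, and call a family in $\mathbb R[\alpha]$ small if its size and degree are at most $\Lambda$. Suppose that, for every $(x,\tau)$, there are*

- *a small family $\mathcal Q$, and*
- *for each cell $B$ of $\mathcal Q$ in $\mathcal A$, a small family $\mathcal Q_B$,*

*such that $\mathbb I(\ell_\alpha(x)\ge\tau)$ is constant on every cell of $\mathcal Q_B$ in $B$. Then the pseudo-dimension is $O(p\log\Lambda)$.*

*Proof.* Take $N$ shattered instances with their thresholds. Let $\mathcal Q^0$ consist of their $N$ first-stage families and the $2p$ affine polynomials defining $\mathcal A$.

A cell $B^0\subseteq\mathcal A$ of $\mathcal Q^0$ lies in one first-stage cell for each instance. Add the $N$ corresponding second-stage families to $\mathcal Q^0$. Then $B^0$ is a union of cells of the enlarged family, and all $N$ labels are constant on each of these cells.

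Both families have at most $2N\Lambda+2p$ members. Applying Lemma 2.4 twice gives
$$2^N\le\big(c\Lambda(3+2\Lambda N/p)\big)^{2p}.$$
Thus $N/p\le4\log\Lambda+2\log(1+N/p)+O(1)$, and so $N=O(p\log\Lambda)$. ∎

*Proof of Theorem 4.3.* Consider one formula. The truth set of its quantifier-free part is a union of cells of its atomic polynomials. An existential quantifier is a projection, and a universal quantifier is a projection between two complementations. By (∗), after each block is eliminated, the truth set is a union of cells of the corresponding cell projection.

Eliminate the innermost block by Theorem 4.1. The resulting size and degree are at most $\Lambda_{K-1}=Z\Delta^{O(d_K)}$. Then eliminate blocks $k=K-1,\dots,1$ by Corollary 4.2, which gives $\Lambda_{k-1}=\Lambda_k^{O(d_k)}$. Therefore
$$\log\Lambda_0=O_K\big(d_1\cdots d_{K-1}(\log Z+d_K\log\Delta)\big).$$
The label is constant on each cell in $\mathcal A$ of the union of the $L$ final families. Apply Lemma A.1 with $\Lambda=L\Lambda_0$ and an empty first stage. ∎

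## B Omitted Proofs for Section 5

### B.1 Proof of Theorem 5.1

Put $\kappa=\kappa(M,T)$ and $\Lambda=2^\kappa\Delta^d$. Fix $x$ and $\tau$, and let $\mathbb H$ be the boundary family of $f_x$. We verify the hypothesis of Lemma A.1 with $\Lambda^{O(1)}$ in place of $\Lambda$.

**Step 1: Cells over which few pieces are present.** We construct $\mathcal Q$, of size and degree $\Lambda^{O(1)}$, with the following property. For every cell $B$ of $\mathcal Q$ in $\mathcal A$, the number $T_B$ of sign vectors of $\mathbb H$ on $B\times\Theta$ is at most $\Lambda^{O(1)}$.

If $\kappa=\log T$, take $\mathcal Q=\emptyset$. The only cell is $\mathcal A$, and $T_{\mathcal A}\le T\le\Lambda$.

Otherwise $\Lambda=(\Delta(1+M/d))^d$. Let $\mathcal Q$ be the cell projection of $\mathbb H$ given by Corollary 4.2 with $Y=\Theta$. By (∗), every sign vector that occurs on $B\times\Theta$ occurs on each fiber $\{\alpha\}\times\Theta$ with $\alpha\in B$. Lemma 2.4, applied in $d$ variables, gives $T_B\le c^d\Lambda\le\Lambda^{O(1)}$.

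**Step 2: Determining the label.** Fix $B$. For each sign vector $\sigma$ occurring on $B\times\Theta$, the family $\mathbb H\cup\{F_\sigma-\tau\}$ has at most $2T_B$ zero patterns there. Apply Theorem 4.1 with $A=B$ to each of these families, and let $\mathcal Q_B$ be the union of the resulting projections. It has size at most $2T_B^2\Delta^{O(d)}$ and degree $\Delta^{O(d)}$.

The set $\{\alpha\in B:\ell_\alpha(x)<\tau\}$ is the union over $\sigma$ of the projections of
$$\{(\alpha,\theta)\in B\times\Theta:\ \operatorname{sign}\mathbb H=\sigma,\ F_\sigma<\tau\}.$$
By (∗), it is a union of cells of $\mathcal Q_B$ in $B$. Lemma A.1 gives $\operatorname{Pdim}(\mathcal L)=O(p\log\Lambda)$, as claimed. ∎

### B.2 Proofs of the Lower Bounds

*Proof of Theorem 5.2.* Let $b\ge1$ be an integer to be chosen. Put $k=2^b$, $\Theta=[0,k-1]^d$ and $\mathcal A=[0,k^d-1]^p$.

**Step 1: The instances.** An integer in $[0,k^d-1]$ has $db$ bits, grouped into $d$ digits in base $k$. Its $r$-th bit is zero exactly when, for every $i$, its $i$-th digit lies in a certain set $D_{r,i}\subseteq\{0,\dots,k-1\}$. Only the digit containing that bit is restricted.

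For each such set $D$, let $\psi_D\ge0$ be a continuous function on $[0,k-1]$ with zero set $D$. For $j\le p$ and $r\le db$, define an instance $x_{j,r}$ by
$$f_{x_{j,r}}(\alpha,\theta)=\Big(\alpha_j-\sum_{i=1}^dk^{i-1}\theta_i\Big)^2+\sum_{i=1}^d\psi_{D_{r,i}}(\theta_i).$$
We rescale by a positive constant, if necessary, so that the values lie in $[-H,H]$.

**Step 2: Shattering.** Let $\alpha\in\mathcal A$ be an integer point. If the $r$-th bit of $\alpha_j$ is zero, then $\ell_\alpha(x_{j,r})=0$. Otherwise the objective has no zero, and the loss is positive by compactness.

Let $\tau$ be the least of these finitely many positive values. Then $\mathbb I(\ell_\alpha(x_{j,r})\ge\tau)$ is the $r$-th bit of $\alpha_j$. Hence $\operatorname{Pdim}(\mathcal L)\ge pdb$.

**Step 3: Using the degree.** Take $b=\max\{1,\lfloor\log\Delta\rfloor-1\}$, so that $b\ge\frac13\log\Delta$.

- If $b=1$, use $\psi_{\{0,1\}}(t)=t(1-t)$ and $\psi_{\{0\}}(t)=t$.
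- If $b>1$, use $\psi_D(t)=\prod_{a\in D}(t-a)^2$, which has degree at most $2k\le\Delta$.

Each objective is a single polynomial of degree at most $\Delta$. This gives the lower bound $\max\{pd,\frac13pd\log\Delta\}$.

**Step 4: Using the pieces.** Write $\kappa=\kappa(M,T)$. If $\kappa<3d$, Step 3 already gives the lower bound $p\kappa/3$. Otherwise, take $b=\lfloor\kappa/d\rfloor-1\ge\kappa/(3d)$ and $\psi_D(t)=\operatorname{dist}(t,D)^2$.

Each $\psi_D$ is piecewise quadratic with at most $k-1$ breakpoints. Since $k\le2^{\kappa/d}\le1+M/d$, an objective has at most $d(k-1)\le M$ boundaries. It has at most $(2k-1)^d\le2^{(b+1)d}\le2^\kappa\le T$ sign vectors. This again gives the lower bound $p\kappa/3$.

The better of the two constructions has pseudo-dimension at least $\frac p3\max\{\kappa,d\log\Delta\}$, which proves the theorem. ∎

*Proof of Proposition 5.3.* For the first part, take $k$ and $\psi=\psi_{\{0,\dots,k-1\}}$ from Step 3, and let $Y=[0,k-1]^d$. Consider
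$$P_a(z,y)=\Big(z-ak^d-\sum_{i=1}^dk^{i-1}y_i\Big)^2+\sum_{i=1}^d\psi(y_i),\qquad a=0,\dots,Z-2.$$
Their zero sets in $\mathbb R\times Y$ are disjoint, so there are $Z$ zero patterns. The union of the zero sets projects onto exactly $(Z-1)k^d$ points. Each of these points must be a cell of any sign-invariant projection, and hence a root of one of its nonzero members. Since $k\ge\Delta^{1/3}$, the claim follows.

For the second part, take $b=\lfloor\frac12\log Z\rfloor-1\ge d$, with $k$, $\mathcal A$ and $D_{r,i}$ as above. Let $\ell_\alpha(x_{j,r})$ be the truth value of
$$(\exists\theta\in\mathbb R^d)(\forall u\in\mathbb R)\Big[\alpha_j=\sum_{i=1}^dk^{i-1}\theta_i\ \wedge\ \bigwedge_{i=1}^d\Big(u\ne\theta_i\ \vee\bigvee_{a\in D_{r,i}}u=a\Big)\Big].$$
At any point, at most one of the polynomials $u-a$ vanishes. There are $d+1$ other atomic polynomials. The number of zero patterns is therefore at most $2^{d+1}(k+1)\le2^{2b+2}\le Z$.

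At integer points $\alpha$, the formula holds exactly when the $r$-th bit of $\alpha_j$ is zero. The class thus shatters $pdb=\Omega(pd\log Z)$ instances. ∎

## C Omitted Proofs for Section 6

*Proof of Theorem 6.1.* Put $\kappa=\kappa(M_f+M_g,T_fT_g)$ and $\Lambda=2^\kappa\Delta^d$. Fix $x$ and $\tau$.

**Step 1: A common piecewise structure.** Let $\mathbb H$ be the union of the boundary families of $f_x$ and $g_x$. It has at most $M_f+M_g$ members and at most $T_fT_g$ sign vectors on $\mathcal A\times\Theta$. Where its sign vector is $\sigma$, the two objectives equal polynomials $F_\sigma$ and $G_\sigma$.

Step 1 of Appendix B.1 gives a family $\mathcal Q$ of size and degree $\Lambda^{O(1)}$. Over each of its cells $B$ in $\mathcal A$, the family $\mathbb H$ has $T_B\le\Lambda^{O(1)}$ sign vectors. Fix such a cell.

**Step 2: Eliminating the model.** Introduce a scalar $v$, and define
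$$E_1=\{(\alpha,v)\in B\times\mathbb R:\ \exists\theta\in\Theta,\ f_x(\alpha,\theta)<v\},$$
$$E_2=\{(\alpha,v)\in B\times\mathbb R:\ \exists\theta\in\Theta,\ f_x(\alpha,\theta)=v,\ g_x(\alpha,\theta)<\tau\}.$$
For each $\sigma$ occurring over $B$, the family $\mathbb H\cup\{F_\sigma-v,\ G_\sigma-\tau\}$ has at most $4T_B$ zero patterns on $(B\times\mathbb R)\times\Theta$. Apply Theorem 4.1 to each of these families, and let $\mathcal R\subset\mathbb R[\alpha,v]$ be the union of the resulting projections. Its size and degree are $\Lambda^{O(1)}$.

By (∗), both $E_1$ and $E_2$ are unions of cells of $\mathcal R$ in $B\times\mathbb R$. So is $E_2\setminus E_1$.

**Step 3: Eliminating the optimal value.** A pair $(\alpha,v)$ lies in $E_2\setminus E_1$ exactly when $v$ is the minimum of $f_x(\alpha,\cdot)$ and some minimizer has $g_x<\tau$. The projection of $E_2\setminus E_1$ is therefore $\{\alpha\in B:\ell^{\rm val}_\alpha(x)<\tau\}$. This holds whether or not the infimum defining $\ell^{\rm val}_\alpha(x)$ is attained.

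Corollary 4.2 with $Y=\mathbb R$ gives a cell projection $\mathcal Q_B$ of $\mathcal R$, again of size and degree $\Lambda^{O(1)}$. By (∗), the label is constant on each cell of $\mathcal Q_B$ in $B$. Lemma A.1 yields $\operatorname{Pdim}(\mathcal L_{\rm val})=O(p\log\Lambda)$.

**Step 4: Tightness.** When both objectives have complexity $(M,T,\Delta)$, we have $\kappa(2M,T^2)\le2\kappa(M,T)$. The matching lower bound is Theorem 5.2 with $g\equiv f$. ∎
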